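\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}

\newcommand{\bff}{\mathbf{f}}
\newcommand{\bfg}{\mathbf{g}}
\newcommand{\bfw}{\mathbf{w}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfz}{\mathbf{z}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\OR}{OR}
\DeclareMathOperator{\artanh}{artanh}

\newtheorem{prop}{Proposition}

\title{One-vs-Few Approximation to Softmax:\\ Optimal Lower Bounds with $\sqrt{K}$ Classes per Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The one-vs-each bound replaces a softmax probability $p$ over $K$ classes by a product of pairwise factors. It has no variational parameters and preserves the non-parametric maximum likelihood estimate, but it can be as loose as $p^{K-1}$. Comparing the observed class with $s$ others in each factor lowers this exponent to $(K-1)/s$. We show that the best possible exponent is $(K-1)/s^2$, up to an additive error of at most one. It is attained by a product of small softmax probabilities, some raised to negative powers, and this product still has exactly the same maximizers as the non-parametric likelihood. A concave version lies between $p^{1+\epsilon}$ and $p$ with $s=O(\sqrt{K\log(1/\epsilon)})$, which is optimal. We also determine, up to constant factors, the trade-off between the exponent, the number of sampled classes and the noise of an unbiased estimate.
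\end{abstract}

\section{Introduction}

A softmax model turns a vector of scores $\bff=(f_1,\ldots,f_K)$ into the class probabilities and losses
\begin{equation}
p_k=\frac{e^{f_k}}{\sum_{m=1}^K e^{f_m}},\qquad L_k=-\log p_k .
\end{equation}
Evaluating any one of these requires all $K$ scores. \citet{titsias} avoided the denominator with the one-vs-each bound
\begin{equation}
p_k\geq\prod_{m\neq k}\sigma(f_k-f_m),
\label{eq:ove}
\end{equation}
where $\sigma$ is the sigmoid. Its logarithm is a concave sum that can be subsampled. He proved that, when the scores are free parameters, the maximum likelihood estimate also maximizes the bound. He also described a hierarchy of tighter bounds, in which class $k$ is compared with blocks of other classes.

We ask how tight a bound with these properties can be. Throughout, $n=K-1\geq2$ and $1\leq s\leq n$. Given a label $k$, we say that a function $\ell:\Real^K\to\Real$ has \emph{order} $s$ if it is a finite sum of arbitrary functions, each depending on $f_k$ and at most $s$ other scores. It defines a bound with \emph{exponent} $R$ if, for all $\bff$,
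\begin{equation}
p_k^{\,R}\leq e^{-\ell}\leq p_k,\qquad\text{or equivalently}\qquad L_k\leq\ell\leq R\,L_k .
\label{eq:exponent}
\end{equation}
One-vs-each has order $1$ and exponent $n$. The block hierarchy cannot go below exponent $n/s$, so it is accurate only when a single factor contains nearly all the classes.

This paper constructs bounds, which we call \emph{one-vs-few}, that have the smallest possible exponent at every order. This exponent is within one of $n/s^2$ (Propositions~\ref{prop:bound}, \ref{prop:rho} and~\ref{prop:lower}). The bounds keep the non-parametric maximum likelihood solution, and their distance from the maximum is within the factor $R$ of that of the exact log likelihood (Proposition~\ref{prop:ml}). A concave version dominates \eqref{eq:ove} everywhere and reaches exponent $1+\epsilon$ at the optimal order $\Theta(\sqrt{K\log(1/\epsilon)})$ (Propositions~\ref{prop:concave} and~\ref{prop:sqrt}). For parametric models, no loss of the same order has a better worst-case guarantee on the fitted likelihood (Proposition~\ref{prop:param}). The gain in tightness costs sampling noise, and we give matching upper and lower bounds on this cost (Propositions~\ref{prop:est} and~\ref{prop:noise}).

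Among related methods, the bounds of \citet{bouchard}, \citet{ruiz} and \citet{fagan} use one variational parameter per training instance. The last two are exact once these parameters are optimized, but the optimal values depend on all $K$ scores. We study bounds without such parameters, for which the block hierarchy is the tightest construction we know of. Positive combinations of likelihoods restricted to sampled classes are known to be consistent \citep{mcfadden,ma}; see \citet{dawid} for the underlying theory of local scoring rules and \citet{pu} for a recent comparison of sampled losses. Those consistency arguments do not cover negative weights. \citet{nowozin} uses signed combinations over sample sizes to reduce the bias of a log-average, giving up the bound property. Our use of polynomials comes from approximate inclusion--exclusion \citep{linial,kahn} and from the approximate degree of the OR function \citep{nisan,buhrman}. The closest application of these tools is by \citet{chierichetti}, who show that choices among $\Theta(\sqrt K)$ items determine the choice probabilities of a random utility model up to a small additive error. Here we need a one-sided relative approximation of $\log p_k$ that also preserves the maximizer and concavity. The main new ingredient is a decomposition of the log loss into $n$ non-negative losses, each of which is separately minimized at the maximum likelihood estimate.

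\section{One-vs-few lower bounds on the softmax}

Section~\ref{sec:derivation} associates a bound with a univariate polynomial, and Section~\ref{sec:ml} shows that every such bound preserves the maximum likelihood solution. Section~\ref{sec:concave} gives the concave version. Section~\ref{sec:comparison} shows that no other bound of the same order has a smaller exponent.

\subsection{Derivation of the bounds}
\label{sec:derivation}

Let $O_k=\{1,\ldots,K\}\setminus\{k\}$ and $q_m=e^{f_m}$. For a vector $v$ and a set $S$, write $v(S)=\sum_{m\in S}v_m$. The loss of class $k$ against a subset $S\subseteq O_k$, and its average over subsets of size $r$, are
\[
L_k(S)=\log\Big(1+\frac{q(S)}{q_k}\Big),\qquad
A_{rk}=\binom nr^{-1}\sum_{S\subseteq O_k,\ |S|=r}L_k(S).
\]
A uniformly random $r$-subset of $O_k$ meets a fixed $j$-subset with probability
\[
h_r(j)=1-\binom{n-j}{r}\Big/\binom nr .
\]
This is a polynomial in $j$ of degree exactly $r$ that vanishes at zero. Hence $h_1,\ldots,h_s$ form a basis of the space $\mathcal P_s$ of real polynomials $P$ of degree at most $s$ with $P(0)=0$. For $P=\sum_{r=1}^s c_rh_r$ we define
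\begin{equation}
\ell_k^P=\sum_{r=1}^s c_rA_{rk},\qquad\text{so that}\qquad
e^{-\ell_k^P}=\prod_{\substack{S\subseteq O_k\\ 1\leq|S|\leq s}}
\Big(\frac{q_k}{q_k+q(S)}\Big)^{c_{|S|}/\binom n{|S|}} .
\label{eq:ovf}
\end{equation}
This function has order $s$. The choice $P(j)=j=nh_1(j)$ gives one-vs-each. We call $P\in\mathcal P_s$ \emph{$R$-admissible} if $1\leq P(j)\leq R$ for $j=1,\ldots,n$.

To analyze \eqref{eq:ovf} we use the standard representation of softmax as a race. Class $m$ arrives at an exponential time $\xi_m$ of rate $q_m$, independently of the other classes. Let $F_t=\{m:\xi_m\leq t\}$ and
\begin{equation}
\lambda_{jk}(q)=\int_0^\infty\Pr\big(k\notin F_t,\ |F_t|=j\big)\,\frac{dt}{t}\ \geq0,\qquad j=1,\ldots,n.
\label{eq:lambda}
\end{equation}

\begin{prop}
\label{prop:bound}
For every $P\in\mathcal P_s$,
\begin{equation}
L_k=\sum_{j=1}^n\lambda_{jk},\qquad \ell_k^P=\sum_{j=1}^nP(j)\,\lambda_{jk}.
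\label{eq:decomp}
\end{equation}
If $P$ is $R$-admissible, then $p_k^R\leq e^{-\ell_k^P}\leq p_k$ for all $\bff$. If also $P(j)\leq j$ for $j=1,\ldots,n$, then this bound is everywhere at least as tight as one-vs-each.
\end{prop}

\begin{proof}
Frullani's integral gives
\[
L_k(S)=\int_0^\infty\big(e^{-tq_k}-e^{-t(q_k+q(S))}\big)\frac{dt}t
=\int_0^\infty\Pr\big(k\notin F_t,\ F_t\cap S\neq\emptyset\big)\frac{dt}t .
\]
Let $S\subseteq O_k$ be a random set, independent of the race, that meets every fixed $j$-subset of $O_k$ with the same probability $h(j)$. Conditioning on $F_t$ and using Tonelli's theorem, we obtain
\begin{equation}
\E\,L_k(S)=\sum_{j=1}^nh(j)\,\lambda_{jk}.
\label{eq:hit}
\end{equation}
Taking $S=O_k$ proves the first identity and shows that each $\lambda_{jk}$ is finite. Taking a uniform $r$-subset gives $A_{rk}=\sum_jh_r(j)\lambda_{jk}$, and the second identity follows by linearity. The inequalities follow from $\lambda_{jk}\geq0$.
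\end{proof}

\noindent\textbf{Remark.} The result applies to any partition of a probability space into $K$ events of positive probability, by taking the $q_m$ to be those probabilities. The factors in \eqref{eq:ovf} are then powers of the probabilities of one event conditional on its union with at most $s$ others.

\medskip
As a first example, take $P(j)=j(n+1-j)/n=(n-1)h_2(j)-(n-2)h_1(j)$. It satisfies $1\leq P(j)\leq j$, so
\[
p_k\ \geq\
\frac{\prod_{\{m,m'\}\subseteq O_k}\Big(\dfrac{e^{f_k}}{e^{f_k}+e^{f_m}+e^{f_{m'}}}\Big)^{2/n}}
{\prod_{m\neq k}\sigma(f_k-f_m)^{(n-2)/n}}
\ \geq\ \prod_{m\neq k}\sigma(f_k-f_m).
\]
The exponent is at most $(n+1)^2/(4n)$, which for large $n$ is about half of that obtained from blocks of size two.

The best exponent that Proposition~\ref{prop:bound} provides is
\[
\rho(n,s)=\min\{R:\ \mathcal P_s\text{ contains an $R$-admissible polynomial}\}.
\]
This is a feasible linear program in $c_1,\ldots,c_s,R$ with $R\geq1$, so the minimum is attained. It does not involve the scores. For an explicit choice, let $T_d$ be the Chebyshev polynomial of degree $d\geq1$, let $0<\eta<1$, and put
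\begin{equation}
\Phi_{d,\eta}(x)=\frac{\tau-T_d\big(\frac{1+\eta-2x}{1-\eta}\big)}{\tau-1},\qquad
\tau=T_d\Big(\frac{1+\eta}{1-\eta}\Big)=\cosh\big(2d\artanh\sqrt\eta\big)\geq1+2d^2\eta .
\label{eq:cheb}
\end{equation}
Then $\Phi_{d,\eta}(0)=0$. Since $|T_d|\leq1$ on $[-1,1]$, for $\eta\leq x\leq1$ we have
\begin{equation}
1\leq\Phi_{d,\eta}(x)\leq\frac{\tau+1}{\tau-1}\leq\coth^2(d\sqrt\eta)\leq1+\frac1{d^2\eta}.
\label{eq:chebrange}
\end{equation}
The next estimate uses the classical arguments of \citet{linial} and \citet{nisan}. We include it for the constants.

\begin{prop}
\label{prop:rho}
We have $n/s^2-1\leq\rho(n,s)\leq\coth^2(s/\sqrt n)\leq n/s^2+1$.
\end{prop}

\begin{proof}
The upper bounds follow from \eqref{eq:chebrange} with $P(j)=\Phi_{s,1/n}(j/n)$. For the lower bound, let $P$ be $R$-admissible and let $D=\max_{[0,n]}|P'|$. Then $D\geq P(1)-P(0)\geq1$. Every point of $[0,n]$ is within $1/2$ of an integer, so $-D/2\leq P\leq R+D/2$ on this interval. Markov's inequality for polynomials gives $D\leq s^2(R+D)/n$. Hence $n/s^2-1\leq R/D\leq R$.
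\end{proof}

\subsection{Optimality of the bounds for maximum likelihood estimation}
\label{sec:ml}

Suppose that the scores are free parameters and that class $k$ is observed $N_k>0$ times. The log likelihood and its lower bound are
\[
\mathcal L(\bff)=-\sum_kN_kL_k(\bff),\qquad \mathcal F(\bff)=-\sum_kN_k\ell_k^P(\bff).
\]
The maximizers of $\mathcal L$ are $f_k^*=\log N_k+c$ with $c\in\Real$. For one-vs-each, $\mathcal F$ is a sum of pairwise log likelihoods that are all maximized at $\bff^*$. In \eqref{eq:ovf} some log likelihoods enter with a negative sign, so neither this argument nor concavity is available. The conclusion holds nevertheless, in a quantitative form.

\begin{prop}
\label{prop:ml}
If $P$ is $R$-admissible, then for all $\bff$,
\begin{equation}
\mathcal L(\bff^*)-\mathcal L(\bff)\ \leq\ \mathcal F(\bff^*)-\mathcal F(\bff)\ \leq\ R\,\big[\mathcal L(\bff^*)-\mathcal L(\bff)\big].
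\label{eq:sandwich}
\end{equation}
The maximum likelihood estimates are exactly the global maximizers of $\mathcal F$, and $\mathcal F$ has no other stationary points.
\end{prop}

\begin{proof}
Fix $j\in\{1,\ldots,n\}$. We first show that the matrix $H_j(q)$ with entries $-\partial\lambda_{jk}/\partial q_m$ is symmetric and positive semidefinite. For a non-empty set $V$ of classes, let
\[
\nu_t(V)=e^{-tq(V)}\prod_{m\notin V}(1-e^{-tq_m}),\qquad \mu(V)=\int_0^\infty\nu_t(V)\,dt .
\]
Thus $\nu_t(V)$ is the probability that $V$ is the complement of $F_t$. Its time derivative is $-q(V)\nu_t(V)+\sum_{m\notin V}q_m\nu_t(V\cup\{m\})$. If $|V|<K$, then $\nu_t(V)$ vanishes at $t=0$ and as $t\to\infty$, so integration gives
\begin{equation}
q(V)\,\mu(V)=\sum_{m\notin V}q_m\,\mu(V\cup\{m\}).
\label{eq:flow}
\end{equation}

The derivative of the integrand in \eqref{eq:lambda} with respect to $q_k$ is $-\Pr(k\notin F_t,|F_t|=j)$. With respect to $q_m$, $m\neq k$, it is
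\[
\Pr(k,m\notin F_t,\ |F_t|=j-1)-\Pr(k,m\notin F_t,\ |F_t|=j).
\]
Both are at most $e^{-tq_k}$ in absolute value, so we may differentiate under the integral. It follows that $H_j$ is symmetric and that, for $v\in\Real^K$,
\[
v^\top H_jv=\sum_{|V|=K-j}\mu(V)\,v(V)^2+\sum_{|U|=K-j+1}\mu(U)\Big(\sum_{m\in U}v_m^2-v(U)^2\Big).
\]
Substitute \eqref{eq:flow} into the first sum and group the terms by $U=V\cup\{m\}$. For a given $U$, put $\kappa_m=q_m/q(U)$. These numbers sum to one over $U$, and each is less than one because $|U|\geq2$. We obtain
\begin{align*}
v^\top H_jv
&=\sum_{|U|=K-j+1}\mu(U)\sum_{m\in U}\Big[\frac{\kappa_m}{1-\kappa_m}\big(v(U)-v_m\big)^2+v_m^2-\kappa_mv(U)^2\Big]\\
&=\sum_{|U|=K-j+1}\mu(U)\sum_{m\in U}\frac{\big(v_m-\kappa_mv(U)\big)^2}{1-\kappa_m}\ \geq\ 0 .
\end{align*}

Rescaling $t$ in \eqref{eq:lambda} shows that $\lambda_{jk}$ is unchanged when $q$ is multiplied by a positive constant. Hence $H_j(q)q=0$, and by symmetry $q^\top H_j(q)=0$. Now let $q^*=(N_1,\ldots,N_K)$, $v=q-q^*$ and $q^\theta=q^*+\theta v$ for $0\leq\theta\leq1$. Then
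\begin{equation}
\frac d{d\theta}\sum_kN_k\lambda_{jk}(q^\theta)=-(q^\theta-\theta v)^\top H_j(q^\theta)\,v=\theta\,v^\top H_j(q^\theta)\,v\geq0 .
\label{eq:path}
\end{equation}
Therefore $D_j=\sum_kN_k[\lambda_{jk}(q)-\lambda_{jk}(q^*)]$ is non-negative. By \eqref{eq:decomp},
\[
\mathcal L(\bff^*)-\mathcal L(\bff)=\sum_jD_j,\qquad \mathcal F(\bff^*)-\mathcal F(\bff)=\sum_jP(j)D_j .
\]
This proves \eqref{eq:sandwich} and identifies the maximizers.

Finally, by \eqref{eq:path} at $\theta=1$, the derivative of $-\mathcal F$ at $q$ in the direction $v$ is
\[
\sum_jP(j)\,v^\top H_jv\ \geq\ \sum_jv^\top H_jv=\sum_k\frac{v_k^2}{q_k}-\frac{(\sum_kv_k)^2}{\sum_kq_k},
\]
where the equality comes from differentiating $L_k=\sum_j\lambda_{jk}$. By the Cauchy--Schwarz inequality this is positive unless $v$ is a multiple of $q$, that is, unless $q$ is proportional to $q^*$.
\end{proof}

\noindent\textbf{Remark.} The proof allows any positive real $N_k$. Taking them to be the true class probabilities shows that each of the $n$ pieces in \eqref{eq:decomp} is a proper scoring rule, and that the divergences of these rules add up to the Kullback--Leibler divergence.

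\subsection{Concave bounds}
\label{sec:concave}

When the scores are linear in the parameters, one would like the bound on the log likelihood to be concave. This can be arranged without losing the quadratic gain.

\begin{prop}
\label{prop:concave}
For every integer $1\leq r\leq n/2$ there is an explicit $P\in\mathcal P_{2r}$ such that every $\ell_k^P$ is convex in $\bff$ and
\[
1\leq P(j)\leq\min\Big\{j,\ 1+\frac{3n}{r^2}\,e^{-r^2/(2n)}\Big\},\qquad j=1,\ldots,n .
\]
\end{prop}

The construction and proof are in Appendix~\ref{app:concave}. By Propositions~\ref{prop:bound} and~\ref{prop:ml}, the resulting bound dominates one-vs-each at every $\bff$ and has the same non-parametric maximizers as the exact likelihood.

\subsection{Comparison with other bounds of the same order}
\label{sec:comparison}

The family \eqref{eq:ovf} is special, but nothing outside it has a smaller exponent. No continuity, symmetry or shift invariance is assumed in the next result.

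\begin{prop}
\label{prop:lower}
Let $\ell$ have order $s$ and satisfy \eqref{eq:exponent}. Then $R\geq\rho(n,s)$. If moreover $\ell=\sum_{1\leq|S|\leq s}c_SL_k(S)$ with all $c_S\geq0$, then $R\geq n/s$.
\end{prop}

\begin{proof}
For $x\in\{0,1\}^{O_k}$ and $\beta>0$, define $\bff^{\beta,x}$ by $f_k=0$ and $f_m=\beta(2x_m-1)$ for $m\neq k$. As $\beta\to\infty$, $L_k(\bff^{\beta,x})/\beta$ tends to $\OR(x)$, which is $0$ at $x=0$ and $1$ elsewhere. The function $x\mapsto\ell(\bff^{\beta,x})/\beta$ is a sum of functions of at most $s$ bits, so it is a multilinear polynomial of degree at most $s$. Its values stay bounded by \eqref{eq:exponent}. Along a subsequence it therefore converges to a multilinear polynomial $G$ of degree at most $s$ with
\begin{equation}
\OR(x)\leq G(x)\leq R\,\OR(x).
\label{eq:or}
\end{equation}
Following \citet{minsky}, let $P(j)$ be the average of $G$ over the inputs with $j$ ones. A monomial of degree $i$ has average $\binom ji/\binom ni$, so $P$ is a polynomial of degree at most $s$. By \eqref{eq:or} it vanishes at zero and is $R$-admissible.

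In the second case, $G(x)=\sum_Sc_S\OR(x_S)$. Summing \eqref{eq:or} over the $n$ unit vectors gives $n\leq\sum_S|S|c_S\leq s\,G(1,\ldots,1)\leq sR$.
\end{proof}

The second statement covers the block hierarchy of \citet{titsias} and all averages of its logarithms. It is attained by $(n/s)A_{sk}$, because $s/n\leq h_s(j)\leq1$ for $j\geq1$. Negative powers in \eqref{eq:ovf} are thus necessary for any improvement. Since $\rho(n,1)=n$, the first statement also shows that one-vs-each has the best exponent among pairwise bounds.

\begin{prop}
\label{prop:sqrt}
For $2^{-n}\leq\epsilon\leq1/3$, the smallest order of a bound with exponent $1+\epsilon$ is $\Theta(\sqrt{n\log(1/\epsilon)})$, with absolute constants. The same is true if the logarithm of the bound must be concave and the bound must preserve the non-parametric maximum likelihood estimates.
\end{prop}

\begin{proof}
Let $r=\lceil2\sqrt{n\log(1/\epsilon)}\,\rceil$. If $r\leq n/2$, Propositions~\ref{prop:ml} and~\ref{prop:concave} give a bound of order $2r$ with all the required properties. Otherwise use $L_k$ itself, whose order is $n<2r$. Conversely, with $R=1+\epsilon$ the polynomial in \eqref{eq:or} approximates $\OR$ on $\{0,1\}^n$ with error at most $\epsilon$. For $2^{-n}\leq\epsilon\leq1/3$, every such polynomial has degree $\Omega(\sqrt{n\log(1/\epsilon)})$ (\citealp{buhrman}; see also \citealp[Theorem~1]{dewolf}).
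\end{proof}

\section{Stochastic optimization for extreme classification}

Now let the scores $\bff(\bfx;\bfw)$ depend on an input and on parameters, in any way. For data $(\bfx_i,y_i)_{i=1}^N$, the log likelihood is $\mathcal L(\bfw)=-\sum_iL_{y_i}(\bff(\bfx_i;\bfw))$. A surrogate will in general have a different optimizer from $\mathcal L$. We say that losses $\ell_1,\ldots,\ell_K$ have \emph{approximation ratio} $R$ if, for every data set and every model, each minimizer $\hat\bfw$ of $\sum_i\ell_{y_i}(\bff(\bfx_i;\bfw))$ satisfies
\[
-\mathcal L(\hat\bfw)\leq R\,\inf_{\bfw}\big(-\mathcal L(\bfw)\big).
\]
The losses need not be bounds. For instance, the expected losses of sampled softmax, negative sampling and noise contrastive estimation, with $s$ negatives drawn from a fixed distribution, all have order $s$.

\begin{prop}
\label{prop:param}
The smallest approximation ratio of losses of order $s$ is $\rho(n,s)$, and it is attained by a one-vs-few bound.
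\end{prop}

\begin{proof}
Summing \eqref{eq:exponent} over the data shows that exponent $R$ implies ratio $R$. Conversely, suppose that losses of order $s$ have ratio $R$. Fix $k$ and write $\ell=\ell_k$, $L=L_k$. Consider data with distinct inputs and all labels equal to $k$, and models with two parameter values. These show that, for any two lists of score vectors of equal length,
\begin{equation}
\textstyle\sum_i\ell(\bff_i)\leq\sum_i\ell(\bfg_i)\quad\Longrightarrow\quad\sum_iL(\bff_i)\leq R\sum_iL(\bfg_i).
\label{eq:lists}
\end{equation}

Choose a sequence $\bfz_t$ with $L(\bfz_t)\to0$. For each $\bff$, \eqref{eq:lists} forces $\ell(\bff)>\ell(\bfz_t)$ for all large $t$. Hence $\ell(\bfz_t)\to\inf\ell$, and the infimum is not attained. If it were $-\infty$, comparing $(\bff,\bfz_t)$ with $(\bfg,\bfg)$ would give $L(\bff)\leq2RL(\bfg)$ for all $\bff$ and $\bfg$, which is false. So $u=\ell-\inf\ell$ is finite and positive.

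Let $a,b$ be positive integers with $a\,u(\bff)<b\,u(\bfg)$. Apply \eqref{eq:lists} to $a$ copies of $\bff$ and $b$ copies of $\bfz_t$, against $b$ copies of $\bfg$ and $a$ copies of $\bfz_t$. Letting $t\to\infty$ gives $aL(\bff)\leq R\,bL(\bfg)$. Letting $a/b$ increase to $u(\bfg)/u(\bff)$ gives $L(\bff)/u(\bff)\leq R\,L(\bfg)/u(\bfg)$. Thus $c=\sup(L/u)$ is finite and $L\leq cu\leq RL$. Since $cu$ has order $s$, Proposition~\ref{prop:lower} gives $R\geq\rho(n,s)$.
\end{proof}

Every one-vs-few bound can be optimized by subsampling both instances and classes. Draw $m_1,\ldots,m_s$ from $O_k$ uniformly without replacement. Then $\sum_rc_rL_k(\{m_1,\ldots,m_r\})$ and its gradient in $\bff$ are unbiased for $\ell_k^P$ and its gradient, and running sums compute both in $O(s)$ operations. However, the coefficients $c_r$ can be very large. To control them we apply a Chebyshev polynomial of lower degree to blocks of classes. This idea, and trade-offs of the kind below, are known for the coefficients of polynomials that approximate $\OR$ \citep{bogdanov,huang}.

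Fix integers $d\geq2$ and $a\geq1$ with $ad\leq n$, and define $\alpha_1,\ldots,\alpha_d$ by
\[
\Phi_{d,a/n}(x)=\sum_{r=1}^d\alpha_r\big(1-(1-x)^r\big).
\]
Draw independent uniform $a$-subsets $S_1,\ldots,S_d$ of $O_k$ and set
\begin{equation}
\hat\ell_k=\sum_{r=1}^d\alpha_r\,L_k(S_1\cup\cdots\cup S_r).
\label{eq:est}
\end{equation}

\begin{prop}
\label{prop:est}
Let $R=1+n/(ad^2)$. Then $\E\hat\ell_k=\ell_k^P$ for an $R$-admissible $P\in\mathcal P_{ad}$. For every draw, $|\hat\ell_k|\leq10^dRL_k$ and $\|\nabla_\bff\hat\ell_k\|_1\leq10^dR$.
\end{prop}

\begin{proof}
Put $\eta=a/n\leq1/2$. The union of $r$ blocks meets a fixed $j$-set with probability $1-(1-h_a(j))^r$. By \eqref{eq:hit} and \eqref{eq:decomp}, $\E\hat\ell_k=\ell_k^P$ with $P=\Phi_{d,\eta}\circ h_a$. Since $\eta\leq h_a(j)\leq1$ for $j=1,\ldots,n$, admissibility follows from \eqref{eq:chebrange}.

With $z=1-x$, the number $(\tau-1)\alpha_r$ is the coefficient of $z^r$ in $T_d\big(2z/(1-\eta)-1\big)$. All roots of this polynomial are positive, so its coefficients alternate in sign. Their absolute values therefore sum to its absolute value at $z=-1$, which is at most $T_d(5)\leq10^d$. By \eqref{eq:cheb}, $\sum_r|\alpha_r|\leq10^d/(2d^2\eta)\leq10^dR/2$. The claims follow from $0\leq L_k(S)\leq L_k$ and $\|\nabla_\bff L_k(S)\|_1\leq2$.
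\end{proof}

With $b=ad$ sampled classes, \eqref{eq:est} thus lowers the exponent from $n/b$ to $1+n/(bd)$, at a cost in noise that is exponential in $d$. No estimator can avoid this cost. Consider a randomized procedure that reads $f_k$ and at most $b\leq n$ other scores, possibly adaptively, and outputs $\hat\ell$. We say that it has exponent $R$ and \emph{noise level} $M\geq1$ if, for all $\bff$,
\begin{equation}
L_k\leq\E\hat\ell\leq RL_k,\qquad \E|\hat\ell|\leq MRL_k .
\label{eq:noise}
\end{equation}

\begin{prop}
\label{prop:noise}
Every such procedure has $R\geq\rho(n,b)$ and $R\geq n/(85\,b\log(eM))$. The best exponent with $b$ sampled classes and noise level $M$ is, up to absolute constant factors,
\[
1+\frac{n}{b\,\min\{b,\log(eM)\}} .
\]
Unbiased estimates of one-vs-few bounds achieve this rate.
\end{prop}

The proof is in Appendix~\ref{app:noise}.

\section{Numerical examples}

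Table~\ref{tab} evaluates the guarantees for $n=10^4$, where one-vs-each has exponent $10^4$. The entries come from the formulas above; we have not run training experiments. The first row is exact and the other rows are upper bounds. Because of its constant, the guarantee for the concave bound is of no use at very small orders.

\begin{table}[h]
\centering
\caption{Exponents for $K=10001$ classes.}
\label{tab}
\medskip
\begin{tabular}{lllll}
\toprule
Order $s$ & $10$ & $100$ & $400$ & $1000$\\
\midrule
Block hierarchy (Proposition~\ref{prop:lower}) & $1000$ & $100$ & $25$ & $10$\\
One-vs-few (Proposition~\ref{prop:rho}) & $100.7$ & $1.725$ & $1.0014$ & $1+10^{-8}$\\
Concave one-vs-few (Proposition~\ref{prop:concave}) & $1200$ & $11.6$ & $1.102$ & $1+5\cdot10^{-7}$\\
\bottomrule
\end{tabular}
\end{table}

The gain is not confined to extreme scores. When all scores are equal, $\log p_k\approx-9.21$. One-vs-each gives $-10^4\log2\approx-6931$, and blocks of size $100$ give $-100\log101\approx-462$. The Chebyshev bound of the same order $100$ gives at least $-15.9$.

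\section{Discussion}

We have found the smallest exponent of a softmax lower bound at every order. It decreases quadratically in the number of classes per factor, and the optimal bound retains the exactness of one-vs-each for non-parametric estimation. Factors with $O(\sqrt K)$ classes suffice for any fixed relative accuracy, even when concavity is required.

These results concern the objective, and they do not by themselves give a faster training algorithm. By Proposition~\ref{prop:noise}, an estimate that reads $O(\sqrt K)$ scores and has a bounded exponent has worst-case noise level $e^{\Omega(\sqrt K)}$. For stochastic training, the natural candidates are therefore the estimates \eqref{eq:est} with small $d$, whose empirical behavior remains to be studied. We also leave open the exact optimal exponent under the concavity constraint, which we have determined only up to a constant factor.

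\appendix

\section{Proof of Proposition \ref{prop:concave}}
\label{app:concave}

Let $g$ be a non-zero polynomial of degree at most $r-1$, to be chosen below. Define
\[
W_i=\frac{g(i)^2}{\sum_{x=0}^{n-1}g(x)^2}\quad(0\leq i\leq n-1),\qquad
P(j)=\sum_{i=0}^{n-1}W_i\min\{j,i+1\}\quad(0\leq j\leq n).
\]
We have $P(0)=0$ and $P(j+2)-2P(j+1)+P(j)=-W_j$ for $0\leq j\leq n-2$. Since $W_j$ is a polynomial in $j$ of degree at most $2r-2$, the values $P(j)$ are those of an element of $\mathcal P_{2r}$. For $j\geq1$,
\begin{equation}
1\leq P(j)\leq\min\Big\{j,\ 1+\sum_iiW_i\Big\}.
\label{eq:mean}
\end{equation}

\paragraph{Convexity.}
Write $\xi_m=E_me^{-f_m}$, where the $E_m$ are independent exponentials of rate one. Let $\xi_{(1)}\leq\cdots\leq\xi_{(n)}$ be the ordered arrival times of the classes in $O_k$. For $1\leq i\leq n$,
\[
\sum_{j=1}^n\min\{j,i\}\,\lambda_{jk}
=\E\int_0^{\xi_k}\min\{|F_t|,i\}\,\frac{dt}t
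=\E\sum_{l=1}^i\big(\log\xi_k-\log\xi_{(l)}\big)_+ .
\]
The last sum consists of the $i$ largest of the numbers $(f_m-f_k+\log E_k-\log E_m)_+$, $m\neq k$. It is an ordered hinge loss of the kind used by \citet{usunier}. It is convex in $\bff$, being a maximum, over $i$-subsets, of sums of convex functions. By \eqref{eq:decomp}, $\ell_k^P$ is a non-negative combination of expectations of such functions, so it is convex.

\paragraph{Choice of $g$.}
Let $t_0,\ldots,t_{n-1}$ be the discrete Chebyshev polynomials on $\{0,\ldots,n-1\}$, normalized by $t_i(0)=1$. These are the Hahn polynomials $Q_i(x;0,0,n-1)$, and $t_i$ has degree $i$. We use their orthogonality and recurrence relations \citep[Section~9.5]{koekoek}:
\[
\sum_{x=0}^{n-1}t_i(x)t_l(x)=\frac{\delta_{il}}{\pi_i},\qquad
\pi_i=\frac{(2i+1)\,((n-1)!)^2}{(n+i)!\,(n-1-i)!},
\]
\[
x\,t_i=\frac{(i+1)(n-1-i)}{2(2i+1)}\,(t_i-t_{i+1})+\frac{i(n+i)}{2(2i+1)}\,(t_i-t_{i-1})\qquad(0\leq i\leq n-2).
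\]
Put $\gamma_i=\prod_{l=0}^{i-1}\frac{n-1-l}{n+l}$, so that $1=\gamma_0>\gamma_1>\cdots>\gamma_r>0$. Then $\pi_i=\gamma_i\frac{2i+1}{n+i}=\gamma_i-\gamma_{i+1}$, and the recurrence becomes
\[
x\,\pi_it_i=\tfrac12(i+1)\gamma_{i+1}(t_i-t_{i+1})+\tfrac12\,i\gamma_i(t_i-t_{i-1}).
\]
We choose
\[
g=\sum_{i=0}^{r-1}u_i\pi_it_i,\qquad u_i=\frac1{\gamma_r}-\frac1{\gamma_i}\quad(0\leq i\leq r).
\]
Since $u_r=0$, orthogonality gives $\sum_xg(x)t_i(x)=u_i$ for $0\leq i\leq r$. Consequently,
\begin{equation}
\sum_{x=0}^{n-1}g(x)^2=\sum_{i=0}^{r-1}(\gamma_i-\gamma_{i+1})u_i^2,\qquad
\sum_{x=0}^{n-1}x\,g(x)^2=\frac12\sum_{i=1}^ri\gamma_i(u_{i-1}-u_i)^2 .
\label{eq:forms}
\end{equation}

\paragraph{The exponent.}
Let $Z=-\log\gamma_r$. Then
\[
Z=\sum_{l=0}^{r-1}2\artanh\frac{2l+1}{2n-1}\geq\frac{r^2}n .
\]
For $1\leq i\leq r$ we have $0<\gamma_i(u_{i-1}-u_i)=\frac{2i-1}{n+i-1}\leq\frac{2r}n$. The second sum in \eqref{eq:forms} is therefore at most
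\[
\frac{r^2}n\sum_{i=1}^r(u_{i-1}-u_i)=\frac{r^2}n(e^Z-1)\leq Z(e^Z-1).
\]
For $i<r$ and $\gamma_{i+1}\leq y\leq\gamma_i$ we have $0\leq e^Z-1/y\leq u_i$. The first sum in \eqref{eq:forms} is therefore at least
\[
\int_{e^{-Z}}^1\Big(e^Z-\frac1y\Big)^2dy=2e^Z(\sinh Z-Z).
\]
Comparing power series shows that $Z^2\sinh(Z/2)\leq3(\sinh Z-Z)$, because $(2l+2)(2l+3)\leq6\cdot4^l$ for all integers $l\geq0$. Hence
\[
\sum_iiW_i\leq\frac{Z\,e^{-Z/2}\sinh(Z/2)}{\sinh Z-Z}\leq\frac3Z\,e^{-Z/2}\leq\frac{3n}{r^2}\,e^{-r^2/(2n)} .
\]
Together with \eqref{eq:mean}, this completes the proof. \qed

\section{Proof of Proposition \ref{prop:noise}}
\label{app:noise}

\paragraph{Reduction to a polynomial.}
Run the procedure on the inputs $\bff^{\beta,x}$ from the proof of Proposition~\ref{prop:lower}. By adding queries, we may assume that it reads exactly $b$ distinct bits of $x$. For a fixed random seed it is a decision tree, whose leaves are subcubes $C$ of $\{0,1\}^n$ that fix $b$ coordinates. Let $Y_C$ be the output at $C$ if $C$ is a leaf, and zero otherwise. Put $g_C=\E Y_C/\beta$ and $\bar g_C=\E|Y_C|/\beta$. At the input $\bff^{\beta,x}$,
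\[
\E\hat\ell/\beta=\sum_{C\ni x}g_C,\qquad \E|\hat\ell|/\beta=\sum_{C\ni x}\bar g_C .
\]
By \eqref{eq:noise}, these finitely many coefficients stay bounded as $\beta\to\infty$. Passing to limits along a subsequence, and keeping the notation, we get $|g_C|\leq\bar g_C$ and
\[
\OR(x)\leq\sum_{C\ni x}g_C\leq R\,\OR(x),\qquad\sum_{C\ni x}\bar g_C\leq MR .
\]
The indicator of each $C$ is a polynomial of degree $b$. The averaging argument after \eqref{eq:or} thus gives $R\geq\rho(n,b)$.

\paragraph{Dependence on the noise level.}
Let $i(C)$ be the number of coordinates that $C$ fixes to one. Define
\[
\Gamma(z)=\sum_Cg_C\,z^{i(C)}(1-z)^{b-i(C)},
\]
and define $\bar\Gamma$ in the same way from the $\bar g_C$. For $z\in[0,1]$ these are the averages of the two sums above over independent Bernoulli($z$) bits. Hence $0\leq\Gamma\leq R$ and $\bar\Gamma\leq MR$ on $[0,1]$, while $\Gamma(0)=0$ and $\Gamma(1/n)\geq1-1/e$. For complex $z$,
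\[
|\Gamma(z)|\leq(|z|+|1-z|)^b\ \bar\Gamma\Big(\frac{|z|}{|z|+|1-z|}\Big)\leq MR\,(|z|+|1-z|)^b .
\]

Consider the even entire function $\psi(\omega)=\Gamma(\sin^2(\omega/2))$ and write $y=\operatorname{Im}\omega$. Since $|\sin(\omega/2)|^2+|\cos(\omega/2)|^2=\cosh y\leq e^{y^2/2}$, we have $|\psi(\omega)|\leq MR\,e^{by^2/2}$. On the real axis, $|\psi|\leq R$. Put $\Lambda=\log(eM)\geq1$ and $y_0=\sqrt{2\Lambda/b}$. Then $|\psi|\leq Re^{2\Lambda}$ on the strip $|y|\leq y_0$. Hadamard's three-lines theorem, applied to each half of the strip, gives $|\psi|\leq Re^{2\Lambda|y|/y_0}$ there. In particular, $|\psi|\leq eR$ for $|y|\leq y_0/(2\Lambda)=(2b\Lambda)^{-1/2}$. Cauchy's estimate now gives $|\psi''|\leq4eRb\Lambda$ on the real axis.

Since $\psi(0)=\psi'(0)=0$, evaluating at $\omega=2\arcsin(n^{-1/2})\leq\pi/\sqrt n$ gives
\[
1-\frac1e\leq\Gamma(1/n)\leq\frac{2e\pi^2Rb\Lambda}n .
\]
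As $2e\pi^2/(1-1/e)<85$, we conclude that $R\geq n/(85\,b\Lambda)$. Also $R\geq1$, and Proposition~\ref{prop:rho} gives $2R\geq R+1\geq n/b^2$. These three inequalities prove the claimed rate as a lower bound.

\paragraph{Attainment.}
Let $d=\min\{b,\lfloor\log_{10}M\rfloor\}$. If $d\geq2$, use \eqref{eq:est} with $a=\lfloor b/d\rfloor\geq b/(2d)$. By Proposition~\ref{prop:est} it has noise level $10^d\leq M$ and exponent at most $1+2n/(bd)$, and $d$ is within a constant factor of $\min\{b,\Lambda\}$. If $d<2$, then $\min\{b,\Lambda\}<6$. In this case use $(n/b)L_k(S)$ with $S$ a uniform $b$-subset of $O_k$, which has exponent $n/b$ and noise level $1$. \qed

\end{document}
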